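# Routing and Energy Management for Plug-In Hybrid Electric Vehicles Under Uncertainty: An Approximation Scheme Without a Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the joint choice of route and powertrain mode for a plug-in hybrid electric vehicle under random driving conditions. The conditions form an explicitly given, fully observed Markov model. Each outcome adds a constant to the battery charge or resets it, surplus charge may be discarded, and a backup policy, such as driving on gasoline, can always finish the trip. The model covers regenerative braking, engine charging, and saturation at full capacity, and it places no bound on the number of decisions. When every step has positive cost, we give a fully polynomial time approximation scheme (FPTAS) for the minimum expected cost. It returns a randomized policy that respects both battery bounds exactly. Its running time depends only polylogarithmically on the capacity and on the expected number of decisions. If steps of zero cost are allowed but cannot create energy, we obtain the same guarantee up to an exponentially small additive term. That term disappears when only consumption is random. In contrast, if the route must be fixed before departure, the problem is strongly NP-hard and is NP-hard to approximate within a nearly exponential factor, even with one random road segment.

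**Keywords:** energy-efficient routing • plug-in hybrid electric vehicles • stochastic shortest paths • approximation schemes

## 1. Introduction

The fuel use of a plug-in hybrid electric vehicle (PHEV) depends on two controllers. A navigation system selects the roads, and an energy management system divides the load between engine and battery. Their decisions interact. The best road depends on the remaining charge, and the best use of the charge depends on the roads ahead.

Nejad et al. (2017) introduced the energy-efficient routing problem (EERP), which selects a path and one operating mode per segment. They proved it NP-complete and gave an FPTAS. In their model, consumption is deterministic and the charge only decreases. They kept energy management out of the routing problem because its decisions are milliseconds apart, while a trip can take hours. Their paper ends with two proposed extensions: joining the two levels of control, and adding randomness. They predicted that the second would make the problem strongly NP-hard.

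We treat both extensions together. The main obstacle is the difference in time scales. A short description can specify a trip with exponentially many decisions, during which the battery fills and empties exponentially often. Standard approximation schemes lose a little accuracy at each decision, so their running time grows with the number of decisions. We show that this dependence can be made polylogarithmic.

### 1.1. Our Contribution

We define the stochastic problem, S-EERP, in Section 2. It assumes an explicit and fully observed Markov model, finitely many control settings, charge updates that are piecewise shifts or resets, free disposal of charge, and a backup policy. All numbers are written in binary. We prove the following.

- **S-EERP has an FPTAS when every step has positive cost** (Theorem 3). An exponentially small cost for time or wear is enough. The network may have arbitrary cycles, including cycles that charge the battery. We use no extra capacity and no extra initial charge.
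- **Steps of zero cost can be allowed if they cannot create energy** (Theorem 4). The guarantee acquires an additive term $\zeta$, in time polynomial in $\log(1/\zeta)$. When the chosen action determines the next state, we again obtain an FPTAS. This case includes the EERP with independent random consumption.
- **Fixing the route in advance makes the problem intractable** (Theorem 1). It is then strongly NP-hard, and NP-hard to approximate within $2^{|I|^{1-\beta}}$ for every fixed $\beta\in(0,1)$, where $|I|$ is the input length.

Thus the predicted hardness holds for a vehicle that commits to its route, but a vehicle that may reroute has an approximation scheme. We also obtain an FPTAS for the expected time to reach a target in decreasing consumption Markov decision processes, a model of battery vehicles with no engine (Corollary 1).

### 1.2. Related Work

The deterministic EERP is closely related to the restricted shortest path problem; see Hassin (1992) and, for a near-linear time approximation algorithm, Ashvinkumar (2026). Merting, Schwan, and Strehler (2015) and Strehler, Merting, and Schwan (2017) allow the resource to be recovered. They show that optimal routes can contain cycles, and they give approximation algorithms under additional assumptions. Chau, Elbassioni, and Tseng (2017) combine drive modes and path planning in pseudo-polynomial time. Houshmand and Cassandras (2018) use mixed-integer programming. These routing models are deterministic. Markov models of driving are standard in energy management, where the resulting dynamic programs are discretized and solved numerically (Tate, Grizzle, and Peng 2008; Moura et al. 2011).

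The closest approximation framework is that of Halman et al. (2014) for monotone and convex stochastic dynamic programs; see also Halman and Nannicini (2019). It rounds the value function once per period, so its running time is polynomial in the number of periods. That approach is adequate for acyclic instances of our problem. We borrow its geometric grouping of the values of a monotone function.

Markov decision processes (MDPs) with a counter and no horizon have been studied in verification. For one-counter MDPs, the approximation algorithms of Brázdil et al. (2012, 2013) take exponential time. For mean payoff in energy MDPs, the algorithm of Brázdil, Kučera, and Novotný (2016) is pseudo-polynomial. Neither model has a saturating capacity. Consumption MDPs do have a capacity. Blahoudek et al. (2021) decide almost-sure reachability for them in polynomial time and give heuristics for reducing the expected time. We know of no earlier FPTAS for stochastic routing with a rechargeable finite battery and no horizon.

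Several of our tools have precedents. Testing flow conservation against a few functions is the dual of approximate linear programming (Schweitzer and Seidmann 1985), and it underlies moment relaxations in control (Lasserre et al. 2008). Averaging translates of a solution is in the spirit of Krylov (2000). We use the ellipsoid method with an approximate separation routine as in Carr and Vempala (2002). Our error analysis is motivated by the stability of Markov chains under entrywise relative perturbations (O'Cinneide 1993).

### 1.3. Organization

Section 2 defines the problem and proves hardness for fixed routes. Section 3 constructs policies for parts of a trip. Section 4 assembles them into the FPTAS and gives its extensions. Section 5 concludes.

## 2. Stochastic Energy-Efficient Routing Problem for PHEVs

Let $V$ be a set of $n$ *states*, and let $D\notin V$ be the destination. A state records the location and any observed conditions, such as speed, power demand, or local congestion. The charge is an integer in $[0,B]$, where $B\ge1$; intervals of charges always consist of integers. A *configuration* is either a pair $(v,b)\in V\times[0,B]$ or $D$. The trip starts at $o=(O,C)$.

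The input lists the *actions*. An action $a$ represents a choice of road and powertrain setting. It can be taken in state $v_a$ at any charge $b$ in a window $I_a=[l_a,u_a]\subseteq[0,B]$. Its expected cost $g_a(b)$ is affine, nonincreasing, and nonnegative on $I_a$. It has a list of outcomes $\omega$ with probabilities $p_\omega>0$, each of one of two kinds:

- A *shift* leads to $(v_\omega,b-e_\omega)$. The integer $e_\omega$ may have either sign, and $b-e_\omega\in[0,B]$ for all $b\in I_a$.
- A *reset* leads to a fixed configuration $s_\omega$, possibly $D$.

Splitting windows gives the usual battery models. Regenerative braking is a shift until the battery would overflow, and a reset to full charge beyond that point. If the engine takes over when the battery runs out, the outcome is a reset to zero, with a cost affine in the shortfall. Consumption may also differ between bands of charge.

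The vehicle may discard charge at any time. This requires no physical waste when outcome probabilities do not depend on the charge and more charge never removes a mode, raises its cost, or lowers the next charge. In that case the controller simply acts on a recorded charge that is at most the true one.

A policy is *proper* if the expected number of actions before reaching $D$ is finite. We assume that we have a *backup policy* that is proper from every $(v,0)$ and makes each decision in polynomial time. We also assume an integer $M\ge1$, counted in the input length, that bounds its expected cost and its expected number of actions. By discarding, the backup can be used from any configuration.

For a PHEV, both are easy to compute. The gasoline actions are available at charge zero and connect every state to $D$ through outcomes of positive probability. At each state, discard all charge and take the first action of a shortest such connection. This takes at most $np_{\min}^{-n}$ expected steps, where $p_{\min}$ is the least outcome probability.

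**Table 1.** Notation

| Symbol | Meaning |
|---|---|
| $B$, $C$ | Capacity and initial charge |
| $I_a=[l_a,u_a]$, $g_a$ | Window and cost of action $a$ |
| $M$ | Bound for the backup policy |
| $\gamma$ | Lower bound on the cost of an action |
| $\Gamma(s)$ | Infimum of expected cost over proper policies from $s$ |

**Definition 1 (S-EERP).** Find a proper policy from $o$ of minimum expected cost.

An FPTAS for S-EERP must run in time polynomial in $|I|$ and $1/\epsilon$. It must return a proper policy of expected cost at most $(1+\epsilon)\Gamma(o)$ whose decision probabilities can be computed in polynomial time.

The standard linear program over all configurations solves S-EERP in pseudo-polynomial time. This rules out strong NP-hardness unless P = NP, but it does not give an approximation scheme. The situation changes if the route is planned first.

**Definition 2 (S-EERP-ROUTE).** Each segment of a road network has a gasoline mode, which uses no charge, and an electric mode, which uses no gasoline and draws a possibly random charge. The electric mode is allowed when the battery covers its largest possible draw. Choose an $O$–$D$ path before departure to minimize expected gasoline consumption, given that modes are then chosen optimally and adaptively.

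**Theorem 1.** *S-EERP-ROUTE is strongly NP-hard. For every fixed $\beta\in(0,1)$, it is NP-hard to approximate within $2^{|I|^{1-\beta}}$. Both statements hold on acyclic networks with one random segment.*

*Proof.* Take a matrix $A\in\{-1,0,1\}^{m\times k}$ and integers $0=G_0<G_1<\dots<G_m$. A segment of *class* $j$ uses either one unit of charge or $G_j$ units of gasoline.

Connect $k$ blocks in series. Block $l$ has two branches, indexed by $x_l\in\{0,1\}$. Branch $x_l$ has $2(m+1-j)+A_{jl}x_l$ segments of class at least $j$, for $j=1,\dots,m$. These counts are positive and nonincreasing in $j$, so the branch exists. Route $x$ then has
$$T_j=t_j+(Ax)_j,\qquad t_j=2k(m+1-j),$$
segments of class at least $j$, and $T_j\le N:=2km+k$. A vehicle entering the blocks with charge $b$ spends it on the most expensive segments. Its gasoline consumption is
$$\sum_{j=1}^m (G_j-G_{j-1})(T_j-b)^+. \tag{1}$$
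Set $B=C=N+1$. Before the blocks, place a segment whose gasoline cost exceeds that of all other segments together. It is driven electrically, and its random draw can give $b$ any distribution on $[0,N]$.

We reduce from Exact Cover (Garey and Johnson 1979). Given an element–set incidence matrix $A_0$, this problem asks whether $A_0x=\mathbf1$ has a binary solution.

For strong hardness, take $A=A_0$ and $G_j=j$, and let $b$ be uniform. The expectation of (1) is $\sum_jT_j(T_j+1)/(2N+2)$, and
$$T_j(T_j+1)=((Ax)_j-1)^2+(2t_j+3)(Ax)_j+t_j^2+t_j-1.$$
Add to branch $x_l=0$ a segment with draw $B+1$ and gasoline cost $\sum_j(2t_j+3)A_{jl}/(2N+2)$. The expected cost becomes a known constant plus $\|Ax-\mathbf1\|_2^2/(2N+2)$. Its minimum decides Exact Cover, and all numerators and denominators are polynomially bounded.

For inapproximability, stack $A_0$ on $-A_0$ to form $A$, and stack $\mathbf1$ on $-\mathbf1$ to form $f$. The exact covers are the binary solutions of $Ax\le f$. For an integer $\Lambda\ge2$, take $G_j=\Lambda^j$ for $j\ge1$. In scenario $j$, let $b=t_j+f_j$, and give this scenario probability $\Lambda^{-j}/\Theta$, where $\Theta=\sum_j\Lambda^{-j}$.

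If $Ax\le f$, then (1) is at most $N\Lambda^{j-1}$ in scenario $j$, so the expected cost is at most $mN/(\Lambda\Theta)$. Otherwise $T_j>t_j+f_j$ for some $j$. Then (1) is at least $\Lambda^j$ in that scenario, and the expected cost is at least $1/\Theta$. The gap is $\Lambda/(mN)$, while $|I|\le\mathrm{poly}(m,k)\log\Lambda$. Taking $\log\Lambda$ to be a sufficiently large polynomial in $m$ and $k$ proves the claim. □

### 2.1. Illustrative Example

Consider a congested segment that ends with probability $1/T$ at each control step. At each step the vehicle brakes or accelerates with equal probability. Braking recovers one unit of charge unless the battery is full. Accelerating uses one unit of charge, or one unit of gasoline if the battery is empty. Each step also has a time cost of $1/T$.

This instance has length $O(\log B+\log T)$. For $T\gg B^2$, the charge is nearly uniform during most of the trip, and about $T/(2B+2)$ units of gasoline are used. Rounding the charge down to a coarser grid after each step erases all regeneration and raises this to about $T/2$. The battery also reaches each bound on the order of $T/B$ times. We therefore cannot afford to lose an inverse-polynomial fraction of the value at each step, or even at each visit to a bound.

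## 3. Algorithms for Parts of a Trip

Until Section 4.2, we assume that every action costs at least $\gamma\in(0,1]$. Put $H=M/\gamma$. We may assume that $1/\epsilon$ is an integer and that $\epsilon\le1/5$.

The configurations form a finite stochastic shortest path problem with positive costs and a proper policy. Hence Bellman's equation holds, and a stationary policy attaining its minimum is optimal (Bertsekas and Tsitsiklis 1991). Because charge can be discarded, $\Gamma(v,\cdot)$ is nonincreasing. So is $Q_a(b)=g_a(b)+\mathbb E\,\Gamma(s')$ on $I_a$, where $s'$ is the next configuration. Therefore
$$\Gamma(v,b)=\min_{a:\ v_a=v,\ l_a\le b}Q_a(\min\{b,u_a\}).$$
Let $\pi^*$ be the optimal policy that takes a minimizing action $a$ at charge $\min\{b,u_a\}$. It takes at most $H$ expected steps, because $\Gamma\le M$. If it chooses $a$ at $(v,b)$, then
$$\Gamma(v,u_a)\le Q_a(u_a)\le\Gamma(v,b). \tag{2}$$

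We divide a trip at polynomially many special configurations. In this section we are given a guess for the remaining cost at each of them, and we compute policies for traveling between them. Section 4 corrects the guesses.

**Definition 3 (Anchors).** An *anchor* is a configuration $(v,b)$ in which $b$ is $0$, $B$, $C$, the charge after some reset, some $u_a$, or some nonnegative number $u_a-2^k$ with integer $k\ge0$. Let $R$ be the set of anchors, and let $r=|R|$.

**Definition 4 (Legs).** A *leg* from $s$ is a policy that starts at $s$ and halts at an anchor or at $D$ after a finite expected number of actions. A *summary* of the leg is a pair $(c,q)$, with $q\in[0,1]^R$, such that its expected cost is at most $c$ and it halts at anchor $j$ with probability at most $q_j$. Given guesses $\varphi\in[0,M]^R$, its *price* is $c+q\cdot\varphi$.

A *table* is a list of legs with summaries. It always contains the empty leg at each anchor $j$, which has price $\varphi_j$. Let $F(v,b)$ be the least price of a listed leg starting at some $(v,b')$ with $b'\le b$. To *follow the table* from $s=(v,b)$ is to discard down to $b'$ and run that leg. We write $(c(s),q(s))$ for its summary. At $D$, the summary and $F$ are zero. Thus $F(v,\cdot)$ is a nonincreasing step function, $0\le F\le M$, and $F(j)\le\varphi_j$ for $j\in R$.

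We use the parameters
$$L=\lceil\log_2B\rceil+1,\qquad\theta=\frac{\epsilon}{4r},\qquad\delta=\frac{\theta}{3L}.$$
Let $d\ge2$ be the least power of two with
$$M(2H+2)2^{-d}\le\delta\gamma/2. \tag{3}$$
The quantities $r$, $L$, $1/\delta$, and $d$ are polynomial in $|I|$ and $1/\epsilon$.

### 3.1. Basic Algorithm: Moment-EER

Moment-EER finds a leg that acts in a given region and then follows the table. The leg may start with $w$ extra units of charge. This margin lets us replace flow conservation at every charge by a few moment equations.

The input consists of a table, a set $W\subseteq V\times[0,B]$ given as a list of intervals, integers $h$ and $w$, and a configuration $s_0=(v_0,x_0)\in W$ with $x_0+w\le B$. We require either $w=4dh$ with $h\ge1$, or $w=0$ and $h=1$.

Partition the charges at each state into *cells* $[jh,(j+1)h-1]\cap[0,B]$. Call a pair $(a,x)$ *usable* if $(v_a,x)\in W$ and $[x,x+w]\subseteq I_a$. Let $X$ be the union of the cells that meet $W$ or contain the result of a shift outcome of a usable pair.

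There is a variable $y(a,x)\ge0$ for each usable pair and a stopping variable $z(s)\ge0$ for each $s\in X$. All other values of $y$ and $z$ are zero. Define the flow imbalance and the exit flow by
$$\rho(v,x)=z(v,x)+\sum_{a:\,v_a=v}y(a,x)-\mathbf1[(v,x)=s_0]-\sum_a\ \sum_{\substack{\text{shifts }\omega\text{ of }a\\ v_\omega=v}}p_\omega\,y(a,x+e_\omega),$$
$$\bar z(s)=z(s)+\sum_{a,x}\ \sum_{\substack{\text{resets }\omega\text{ of }a\\ s_\omega=s}}p_\omega\,y(a,x).$$
Moment-EER solves the following linear program:
$$\text{Minimize}\quad\sum_{a,x}g_a(x)y(a,x)+\sum_s\bar z(s)F(s) \tag{4}$$
$$\text{Subject to:}\quad\sum_{(v,x)\in J}x^k\rho(v,x)=0\quad\text{for all cells }J\subseteq X\text{ and }0\le k<d, \tag{5}$$
$$\sum_{a,x}y(a,x)\le H. \tag{6}$$
Setting $z(s_0)=1$ and all other variables to zero is feasible, so the optimum lies in $[0,M]$. Summing (5) with $k=0$ gives $\sum_s\bar z(s)=1$. Consequently $\|\rho\|_1\le2H+2$.

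A solution need not be the flow of any policy, but it is very close to one after smoothing. If $w>0$, let $K$ be the distribution of a sum of $d$ independent uniform variables on $[0,4h-1]$. If $w=0$, let $K$ be the point mass at zero. In both cases $K$ is supported on $[0,w]$. Convolution, written $*$, acts on the charge coordinate, extended to all integers.

**Lemma 1.** *Every feasible solution satisfies $\|K*\rho\|_1\le2^{-d}\|\rho\|_1$.*

*Proof.* If $w=0$, the cells are single points and $\rho=0$. Suppose $w>0$, and write $\nabla f(x)=f(x)-f(x-1)$.

Let $f$ be supported in one cell, with vanishing moments of orders $0,\dots,k-1$, where $k\ge1$. Its partial sum $f_1(x)=\sum_{t\le x}f(t)$ is supported in the same cell. It satisfies $\nabla f_1=f$ and $\|f_1\|_1\le h\|f\|_1$. Any polynomial $P$ of degree at most $k-2$ can be written as $\tilde P(x+1)-\tilde P(x)$ with $\deg\tilde P\le k-1$. Summation by parts gives $\sum Pf_1=-\sum\tilde Pf=0$. Thus the moments of $f_1$ of orders $0,\dots,k-2$ vanish.

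Apply this $d$ times to the restriction $\rho_J$ of $\rho$ to a cell. We obtain $\rho_J=\nabla^df_d$ with $\|f_d\|_1\le h^d\|\rho_J\|_1$. If $U$ is the uniform distribution on $[0,4h-1]$, then $\|\nabla U\|_1=1/(2h)$. Hence
$$\|K*\rho_J\|_1=\|(\nabla U)^{*d}*f_d\|_1\le2^{-d}\|\rho_J\|_1.$$
Summing over the cells proves the lemma. □

**Lemma 2.** *We can compute a leg from $(v_0,x_0+w)$, with a summary whose price is at most the optimum of (4)–(6) plus $\delta\gamma$. The time is polynomial in $|I|$, $1/\epsilon$, the encoding lengths of the table, $\varphi$, and $W$, and the number of cells meeting $W$. The summary has length polynomial in $|I|$ and $1/\epsilon$ alone.*

*Proof.* *Solving the program.* A translate of a cell meets at most two cells, so there are polynomially many rows. The dual has a constraint for each column. For each action, split its usable charges into polynomially many intervals on which the cells containing $(v_a,x)$ and all $(v_\omega,x-e_\omega)$ stay fixed. Split the stopping variables by cell and by step of $F$.

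On each resulting interval, the slack of the dual constraint is a polynomial in $x$ of degree less than $d$. We find its minimum over the integers by isolating the real roots of its derivative and testing the neighboring integers and the endpoints. This gives a polynomial-time separation routine for the dual. For a linear program whose inequalities have polynomial encoding length, such a routine yields an optimum and optimal multipliers supported on polynomially many of the inequalities (Grötschel, Lovász, and Schrijver 1988, Sections 6.4–6.5). These multipliers are an optimal $(y,z)$.

*Constructing the leg.* At $(v,b)$, give each usable pair $(a,x)$ with $v_a=v$ the weight $K(b-x)y(a,x)$. Give the instruction "stop at $(v,x)$" the weight $K(b-x)z(v,x)$. Let $\mu(v,b)$ be the total of these weights, and define the inflow
$$\iota(v,b)=\mathbf1[v=v_0]K(b-x_0)+\sum_{a,x}\ \sum_{\substack{\text{shifts }\omega\text{ of }a\\ v_\omega=v}}p_\omega K(b+e_\omega-x)y(a,x).$$
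Then $\mu-\iota=K*\rho$. Put $\bar\mu=\max\{\mu,\iota\}$.

The leg draws $\xi$ from $K$ and discards down to $x_0+\xi$. At each $(v,b)$ that it reaches, it selects an instruction with probability equal to its weight divided by $\bar\mu(v,b)$:

- On $(a,x)$, it takes action $a$. After a shift it continues, and after a reset it follows the table.
- On "stop at $(v,x)$," it discards down to $x$ and follows the table.
- With the remaining probability, it runs the backup policy to $D$.

An instruction of positive weight has $x\le b\le x+w$. Every move is therefore legal, and action $a$ costs at most $g_a(x)$. Every configuration at which a selection is made has $\iota>0$, so the probabilities are defined.

*Bounding the leg.* Let $N_t(s)$ be the expected number of the first $t$ selections that are made at $s$. If $N_t\le\bar\mu$, the expected use of each instruction at each configuration is at most its weight. This gives $N_{t+1}\le\iota\le\bar\mu$. By induction from $N_0=0$, the bound holds for all $t$.

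Summing over $b$, the pair $(a,x)$ is used at most $y(a,x)$ times in expectation. The table is followed from $s$ with probability at most $\bar z(s)$. The backup is called with probability at most $\sum(\bar\mu-\mu)\le\|K*\rho\|_1$. The expected number of actions is thus finite. By Lemma 1 and (3), a valid summary is
$$c=\sum_{a,x}g_a(x)y(a,x)+\sum_s\bar z(s)c(s)+\frac{\delta\gamma}2,\qquad q=\sum_s\bar z(s)q(s).$$
Its price is the optimum plus $\delta\gamma/2$.

Round every entry up to a multiple of $1/\lceil2(1+rM)/(\delta\gamma)\rceil$. This raises the price by at most $\delta\gamma/2$. We still have $q\in[0,1]^R$ and $c\le M+1$, which bounds the length of the summary. □

### 3.2. Improved Algorithm: Scale-EER

Scale-EER removes the need for extra charge. It begins with a margin $\sigma\ge B$ and halves it in each round. Where $F$ changes little over $\sigma$ units of charge, the margin can be dropped at little cost. By monotonicity, the remaining charges form a few intervals of length $O(\sigma)$, and Moment-EER can treat these at a finer resolution.

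Accuracy is measured relative to the guess at one anchor $i$. Put two numbers $t,t'\in[0,M]$ in the same *class* if they lie on the same side of $\varphi_i$ and have the same value of $\lfloor\log_{1+\delta}(1+|t-\varphi_i|/\gamma)\rfloor$. We count $\varphi_i$ itself on the upper side. The classes are intervals, and there are $k_0=O(\delta^{-1}\log(2M/\gamma))$ of them. Within a class,
$$|t'-t|\le\delta(|t-\varphi_i|+\gamma). \tag{7}$$
A configuration $(v,x)$ is *steep* if $F(v,x)$ and $F(v,\min\{B,x+\sigma\})$ lie in different classes.

**Algorithm 1** (Scale-EER$(\varphi,i)$)

1. Start with the table of empty legs, and set $\sigma\leftarrow2^{L-1}$.
2. While $\sigma>0$:
   - (a) If $\sigma\ge32d$, set $w\leftarrow\sigma/8$, $h\leftarrow\sigma/(32d)$, and $\sigma'\leftarrow\sigma/2$. Otherwise set $w\leftarrow0$, $h\leftarrow1$, and $\sigma'\leftarrow0$.
   - (b) Let $W$ consist of all configurations $(v,x+t)$ with $(v,x)$ steep and $0\le t\le2w$.
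   - (c) Run Moment-EER from every $(v,x_0)\in W$ such that $h$ divides $x_0$ and $x_0+w\le B$. These legs refer to the table as it stood at the start of the round.
   - (d) Add the new legs to the table, and set $\sigma\leftarrow\sigma'$.
3. Write $i=(v,b)$. For each action $a$ with $v_a=v$ and $l_a\le b$, form the leg that takes $a$ at charge $b_a=\min\{b,u_a\}$ and then follows the table. Its summary is $(g_a(b_a)+\mathbb E\,c(s'),\ \mathbb E\,q(s'))$.
4. Return the leg of least price from Step 3.

### 3.3. Properties of Scale-EER

The next theorem says that if any guess is too high, Scale-EER finds a leg that undercuts some guess.

**Theorem 2.** *Suppose every action costs at least $\gamma$, and let $\varphi\in[0,M]^R$ be rational. Scale-EER runs in time polynomial in $|I|$, $1/\epsilon$, and the length of $\varphi$. If $\varphi_j>(1+\epsilon)\Gamma(j)$ for some anchor $j$, then there is an anchor $i$ for which Scale-EER$(\varphi,i)$ returns a leg of price less than $\varphi_i$.*

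*Proof.* *Running time.* There are at most $L$ rounds. The monotone function $F(v,\cdot)$ changes class fewer than $k_0$ times, and each steep charge lies within $\sigma$ below such a change. Thus $W$ is a union of at most $nk_0$ intervals, each of length at most $2\sigma\le64dh$. It meets $O(nk_0d)$ cells, and each round adds $O(nk_0d)$ legs. Lemma 2 gives the time bound.

*A potential function.* For the analysis only, define
$$\Psi(t)=\Big(1+\frac\epsilon2\Big)t+\frac{\epsilon}{2r}\sum_{j\in R}\min\{t,\Gamma(j)\},\qquad t\ge0.$$
This function is concave, vanishes at zero, and has slopes in $[1+\epsilon/2,\,1+\epsilon]$. Choose $i\in R$ to maximize $\varphi_i-\Psi(\Gamma(i))$, and call the maximum $\kappa$. By hypothesis, $\kappa>0$. For $0\le\lambda\le\theta$, set
$$Z_\lambda(s)=\kappa+\Psi(\Gamma(s))+\lambda\big(|\Gamma(s)-\Gamma(i)|+\gamma\big).$$

The term of $\Psi$ belonging to $i$ equals $\theta\,(t+\Gamma(i)-|t-\Gamma(i)|)$. Adding $\lambda|t-\Gamma(i)|$ leaves this term concave and nondecreasing. Hence $Z_\lambda(s)$ is a concave function of $\Gamma(s)$ with slopes at least $1+\epsilon/2$.

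A step of $\pi^*$ from $s$, with cost $g\ge\gamma$, satisfies $\mathbb E\,\Gamma(s')=\Gamma(s)-g$. Jensen's inequality gives $\mathbb E\,Z_\lambda(s')\le Z_\lambda(s)-(1+\epsilon/2)g$, and so
$$g+\mathbb E\,Z_\lambda(s')\le Z_\lambda(s)-\epsilon\gamma/2. \tag{8}$$
Since $Z_0(i)=\varphi_i$, we also have
$$|Z_\lambda(s)-\varphi_i|+\gamma\le2\big(|\Gamma(s)-\Gamma(i)|+\gamma\big). \tag{9}$$
The choice of $\kappa$ ensures that every table satisfies $F(j)\le Z_0(j)$ for $j\in R\cup\{D\}$. By monotonicity,
$$F(v,x')\le Z_0(v,x)\quad\text{if some anchor }(v,b)\text{ has }b\le x'\text{ and }\Gamma(v,b)\le\Gamma(v,x). \tag{10}$$

*The invariant.* We claim that after $k$ rounds, with $\lambda=3k\delta$,
$$F(v,\min\{B,x+\sigma\})\le Z_\lambda(v,x)\quad\text{for all }(v,x). \tag{11}$$
Initially this follows from (10) with $b=B$. Suppose it holds at the start of a round, and let $F$ denote the table at that time. Note that $\lambda+3\delta\le\theta$.

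First suppose $(v,x)$ is not steep. The map $t\mapsto t+\delta|t-\varphi_i|$ is increasing, so (7), (11), and (9) give
$$F(v,x)\le Z_\lambda(v,x)+\delta\big(|Z_\lambda(v,x)-\varphi_i|+\gamma\big)\le Z_{\lambda+2\delta}(v,x). \tag{12}$$
Adding legs cannot increase $F$, so the new invariant holds at $(v,x)$. By (10), it also holds whenever $x+\sigma'\ge B$.

Now let $(v,x)$ be steep with $x+\sigma'<B$. Let $x_0$ be the least multiple of $h$ that is at least $x+w$, and put $\Delta=x_0-x$. Then $w\le\Delta\le2w$ and $x_0+w\le x+\sigma'$. In particular, Step 2(c) runs Moment-EER from $(v,x_0)$. We construct a feasible solution of its program.

Run $\pi^*$ from $(v,x)$, and write $(v_t,x_t)$ for its configurations. Stop at the first of the following events:

1. A reset has just occurred.
2. The configuration $(v_t,x_t)$ is not steep.
3. The action $a$ chosen by $\pi^*$ at $(v_t,x_t)$ has $x_t+\Delta+w>u_a$.

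Before stopping, $\pi^*$ discards nothing and each pair $(a,x_t+\Delta)$ is usable. Let $y(a,x')$ be the expected number of times $a$ is taken with $x_t+\Delta=x'$. Let $z(v',x')$ be the probability of stopping by event 2 or 3, and not event 1, with $(v_t,x_t+\Delta)=(v',x')$. Shifts commute with adding $\Delta$, so $z$ is supported on $X$ and $\rho=0$. Constraint (6) holds because $\pi^*$ takes at most $H$ expected steps.

We next show that the terminal price charged in (4) is at most $Z_{\lambda+2\delta}$ at the configuration where $\pi^*$ stopped.

- In event 1, the reset leads to an anchor or to $D$, where $F\le Z_0$.
- In event 2, we have $F(v_t,x_t+\Delta)\le F(v_t,x_t)$, and (12) applies.
- In event 3, suppose first that $x_t+\Delta\ge u_a$. By (2), we may apply (10) with the anchor $(v_t,u_a)$. Otherwise $u_a-w<x_t+\Delta<u_a$. Then $w$ is a positive power of two, and $\Delta\ge w$ gives $x_t<u_a-w<x_t+\Delta$. So (10) applies with the anchor $(v_t,u_a-w)$.

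Adding $\Delta$ to the charge does not raise the cost of an action. By (8), the accumulated cost of $\pi^*$ plus $Z_{\lambda+2\delta}$ is a supermartingale. Its increments are bounded and the stopping time has finite mean. By optional stopping, our solution has objective value at most $Z_{\lambda+2\delta}(v,x)$.

Lemma 2 therefore adds a leg from $(v,x_0+w)$ of price at most
$$Z_{\lambda+2\delta}(v,x)+\delta\gamma\le Z_{\lambda+3\delta}(v,x).$$
Since $x_0+w\le x+\sigma'$, the invariant follows.

*The last step.* At termination $\sigma=0$, so $F\le Z_\theta$ everywhere. In Step 3, consider the action that $\pi^*$ chooses at $i$. By (8), its leg has price at most
$$Z_\theta(i)-\epsilon\gamma/2=\varphi_i+\theta\gamma-\epsilon\gamma/2<\varphi_i.\qquad\square$$

## 4. A Fully Polynomial Time Approximation Scheme: FPTAS-SEER

For a collection $\mathcal L$ of legs that start at anchors, define
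$$P(\mathcal L)=\{\psi\in\mathbb R_{\ge0}^R:\ \psi_i\le c+q\cdot\psi\ \text{ for every leg in }\mathcal L\text{ from }i\text{ with summary }(c,q)\}.$$
FPTAS-SEER collects legs until this polytope contains no substantial overestimate of $\Gamma(o)$.

We use the central-cut ellipsoid method in the following form (Grötschel, Lovász, and Schrijver 1988, Theorem 3.2.1). It starts from a ball in $\mathbb R^r$ and queries rational points. If each query is answered with a linear inequality that the point violates, it ends with an ellipsoid of volume below a prescribed tolerance. This ellipsoid contains every point of the ball that satisfies all the answers. The number and lengths of the queries are polynomial in $r$ and in the encoding lengths of the radius and the tolerance.

**Algorithm 2** (FPTAS-SEER)

1. Let $\mathcal L$ contain the backup policy from each anchor, with summary $(M,0)$.
2. For each $t=\gamma(1+\epsilon)^k\le2M$, $k=0,1,\dots$, run the ellipsoid method from a ball containing $[0,M]^R$, with tolerance $(\epsilon\gamma)^r$. Answer a query $\varphi$ as follows:
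   - (a) If $\varphi\notin[0,M]^R$ or $\varphi_o<t$, return the violated bound.
   - (b) Otherwise run Scale-EER$(\varphi,i)$ for every $i\in R$. If some returned leg has price below $\varphi_i$, add it to $\mathcal L$ and return its inequality.
   - (c) If there is no such leg, abandon this value of $t$.
3. Compute $\psi$ maximizing $\sum_i\psi_i$ over $P(\mathcal L)$. At each anchor, select a leg whose inequality is tight.
4. Output $\psi_o$ and the policy that runs the selected leg from $o$ and, whenever a leg halts at an anchor, starts the leg selected there.

### 4.1. Properties of FPTAS-SEER

**Theorem 3.** *S-EERP has an FPTAS on instances in which every action has positive cost throughout its window. The algorithm is deterministic, and the policy it returns is randomized.*

*Proof.* Take $\gamma=\min\{1,\min_ag_a(u_a)\}$, which has polynomial length. There are polynomially many values of $t$ and polynomially many queries for each. Theorem 2 therefore gives the time bound.

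The backup legs imply $P(\mathcal L)\subseteq[0,M]^R$. Every leg in $\mathcal L$ takes at least one action and has $c\ge\gamma$. Hence $[0,\gamma]^R\subseteq P(\mathcal L)$, and the maximizer $\psi$ exists. Each anchor $i$ has a tight leg. Otherwise we could increase $\psi_i$ slightly, which cannot violate an inequality at another anchor because $q\ge0$.

By induction on $k$, the first $k$ legs of the output policy, started at any anchor $i$, have expected cost at most $c+q\cdot\psi=\psi_i$. The whole policy thus costs at most $\psi_o$ and takes at most $\psi_o/\gamma$ expected actions. Each leg halts and takes at least one action, so the policy reaches $D$ and is proper.

It remains to bound $\psi_o$. Since $\gamma\le\Gamma(o)\le M$, Step 2 tries a value $t$ with
$$(1+\epsilon)\Gamma(o)<t\le(1+\epsilon)^2\Gamma(o).$$
By Theorem 2, this value is never abandoned. The set $P_t=\{\varphi\in P(\mathcal L):\varphi_o\ge t\}$ therefore has volume less than $(\epsilon\gamma)^r$. If $\psi_o\ge t/(1-\epsilon)$, then by convexity $P_t$ contains the cube $(1-\epsilon)\psi+\epsilon[0,\gamma]^R$. That cube has volume $(\epsilon\gamma)^r$, a contradiction. Hence
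$$\Gamma(o)\le\psi_o\le\frac{(1+\epsilon)^2}{1-\epsilon}\,\Gamma(o)\le(1+4\epsilon)\Gamma(o).$$
Running the algorithm with $\epsilon/4$ gives the required factor.

The policy is described by polynomially many sparse solutions $(y,z)$ and tables. Values of $K$ can be computed by inclusion–exclusion with $d+1$ terms. A leg made by Moment-EER passes control only to the backup or to a leg from an earlier round. Thus control passes $O(L)$ times between two actions, and each decision takes polynomial time. □

### 4.2. Minimizing Gasoline Alone

Electric driving has zero cost under the objective of Nejad et al. (2017). We cover this case with a physical condition.

**Definition 5 (Conservative Instance).** An instance is *conservative* if it comes with integers $\alpha(v)$, $v\in V$, such that $b+\alpha(v)$ never increases in a step of zero cost that does not end at $D$.

The number $\alpha(v)$ represents potential and kinetic energy. The condition allows both regenerative braking and engine charging. If the charge never increases, we can take $\alpha=0$.

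**Theorem 4.** *For a conservative instance of S-EERP and rational $\epsilon,\zeta\in(0,1)$, a proper policy of expected cost at most $(1+\epsilon)\Gamma(o)+\zeta$ can be computed in time polynomial in $|I|$, $1/\epsilon$, and $\log(1/\zeta)$. If, in addition, all outcomes of each action lead to the same state, or all lead to $D$, then there is an FPTAS.*

*Proof.* Let $g_{\min}$ be the least positive cost of a step, or $1$ if there is none. It has polynomial length, because costs are affine and charges are integers. Let $\Gamma_\gamma$ be the optimal cost after adding $\gamma$ to the cost of every action.

There are finitely many policies of the form $\pi^*$. One of them, $\pi$, is therefore optimal along a sequence $\gamma\downarrow0$. It is proper. Comparing it with any proper policy and taking the limit shows that it is optimal for the original costs. In particular, it takes at most $M/g_{\min}$ paid steps in expectation.

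Divide a run of $\pi$ into phases. A phase ends with a paid step, a decrease of $b+\alpha(v)$, or arrival at $D$. The quantity $b+\alpha(v)$ has at most $E=B+1+\max\alpha-\min\alpha$ values, and only a paid step can increase it. The expected number of phases is thus at most $E(1+M/g_{\min})$.

A phase stays within a set of at most $n$ configurations. Since $\pi$ is stationary and proper, from each of them some sequence of at most $n$ outcomes ends the phase. Given the past, a phase therefore has expected length at most $np_{\min}^{-n}$. So the expected number of actions of $\pi$ is at most
$$T=np_{\min}^{-n}E(1+M/g_{\min}),$$
and $\Gamma_\gamma(o)\le\Gamma(o)+\gamma T$. Apply Theorem 3 to the perturbed instance, with $\gamma=\zeta/(2T)$ and backup bound $2M$. Since $\log T$ is polynomial in $|I|$, this proves the first statement.

For the second statement, define a *worst-case free move* from $(v,b)$. It takes an action of zero cost at charge $\min\{b,u_a\}$ and follows the outcome with the least charge. Call a configuration *free* if a sequence of such moves leads from it to $D$. More charge at the same state preserves this property, with the same actions.

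By conservation, a repeated state in such a sequence has no more charge on its second visit, so the cycle can be removed. Thus $n$ rounds of Bellman–Ford relaxation, keeping the largest charge at each state, decide whether $o$ is free. If it is, the actions found reach $D$ at zero cost under all outcomes.

Suppose $o$ is not free. Under $\pi$, consider the event that every action leading to a previously unvisited state has an outcome of least charge. There are at most $n$ such actions, and each is identified before its outcome is drawn. The event therefore has probability at least $p_{\min}^n$.

On this event, no free configuration is reached before the first paid step. For a first visit to a state, this follows from the definition of a free configuration. For a repeated visit, it follows from conservation. Hence $D$ cannot be reached without a paid step, and $\Gamma(o)\ge g_{\min}p_{\min}^n$. The first statement with $\zeta=\epsilon\min\{1,g_{\min}\}p_{\min}^n$ now gives the factor $1+2\epsilon$. □

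### 4.3. Vehicles Without an Engine

In a *consumption MDP*, each action uses a fixed nonnegative integer charge and leads to a random state. Designated reload states refill the battery before the next action. The MDP is *decreasing* if every cycle uses some charge. Call a policy *admissible* if it never exhausts the battery and reaches a given target set with probability one.

For decreasing consumption MDPs, Blahoudek et al. (2021) compute in polynomial time the least charge $m(v)$ from which an admissible policy exists at each state $v$, together with such a policy.

**Corollary 1.** *In a decreasing consumption MDP, minimizing the expected number of steps to the target over admissible policies has an FPTAS, provided an admissible policy exists.*

*Proof.* Until it has reached the target, an admissible policy enters only configurations with $b\ge m(v)$. Keep the states with finite $m(v)$. Allow an action only at charges for which all its outcomes satisfy this inequality. Measure the charge at $v$ from $m(v)$, merge the targets into $D$, and give every action cost one. The outcomes are then shifts and resets, and discarding can be simulated by a recorded charge. After reaching a target, we continue with the known admissible policy.

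It remains to supply a backup. From each $(v,0)$, some sequence of allowed actions and outcomes reaches $D$. A shortest one visits each reload state at most once and repeats no state between reloads. It therefore has length at most $N=n(n+1)$, and $N$ rounds of Bellman–Ford relaxation find a sequence of at most this length.

The backup follows this sequence. After any deviation, it discards down to zero and starts the sequence of its new state. It takes at most $Np_{\min}^{-N}$ expected steps. Theorem 3 now applies. □

## 5. Conclusion

Under the assumptions of Section 2, adaptive routing and energy management can be optimized together to within a factor $1+\epsilon$ in fully polynomial time. This holds for positive step costs, and for conservative instances in which only consumption is random. Other conservative instances incur an exponentially small additive term. Frequent control decisions and a finely measured battery are therefore compatible with efficient approximation. Committing to a route before departure is not, unless P = NP.

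These are complexity results, and we report no experiments. The scheme nests two uses of the ellipsoid method and is not intended for use in a vehicle as it stands. A practical version based on column generation would be of interest. Our proofs also do not cover hidden traffic states or losses proportional to the stored charge.

## References

Ashvinkumar V (2026) A deterministic near-linear time approximation algorithm for restricted shortest paths in directed graphs. arXiv:2610.18337.

Bertsekas DP, Tsitsiklis JN (1991) An analysis of stochastic shortest path problems. *Math. Oper. Res.* 16(3):580–595.

Blahoudek F, Novotný P, Ornik M, Thangeda P, Topcu U (2021) Efficient strategy synthesis for MDPs with resource constraints. arXiv:2105.02099.

Brázdil T, Brožek V, Etessami K, Kučera A (2013) Approximating the termination value of one-counter MDPs and stochastic games. *Inform. Comput.* 222:121–138.

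Brázdil T, Kučera A, Novotný P (2016) Optimizing the expected mean payoff in energy Markov decision processes. arXiv:1607.00678.

Brázdil T, Kučera A, Novotný P, Wojtczak D (2012) Minimizing expected termination time in one-counter Markov decision processes. arXiv:1205.1473.

Carr R, Vempala S (2002) Randomized metarounding. *Random Structures Algorithms* 20(3):343–352.

Chau CK, Elbassioni K, Tseng CM (2017) Drive mode optimization and path planning for plug-in hybrid electric vehicles. *IEEE Trans. Intelligent Transportation Systems* 18(12):3421–3432.

Garey MR, Johnson DS (1979) *Computers and Intractability* (Freeman, New York).

Grötschel M, Lovász L, Schrijver A (1988) *Geometric Algorithms and Combinatorial Optimization* (Springer, Berlin).

Halman N, Klabjan D, Li CL, Orlin J, Simchi-Levi D (2014) Fully polynomial time approximation schemes for stochastic dynamic programs. *SIAM J. Discrete Math.* 28(4):1725–1796.

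Halman N, Nannicini G (2019) Toward breaking the curse of dimensionality: An FPTAS for stochastic dynamic programs with multidimensional actions and scalar states. *SIAM J. Optim.* 29(2):1131–1163.

Hassin R (1992) Approximation schemes for the restricted shortest path problem. *Math. Oper. Res.* 17(1):36–42.

Houshmand A, Cassandras CG (2018) Eco-routing of plug-in hybrid electric vehicles in transportation networks. arXiv:1810.01443.

Krylov NV (2000) On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients. *Probab. Theory Related Fields* 117:1–16.

Lasserre JB, Henrion D, Prieur C, Trélat E (2008) Nonlinear optimal control via occupation measures and LMI-relaxations. *SIAM J. Control Optim.* 47(4):1643–1666.

Merting S, Schwan C, Strehler M (2015) Routing of electric vehicles: Constrained shortest path problems with resource recovering nodes. *Proc. ATMOS 2015*, 29–41.

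Moura SJ, Fathy HK, Callaway DS, Stein JL (2011) A stochastic optimal control approach for power management in plug-in hybrid electric vehicles. *IEEE Trans. Control Systems Tech.* 19(3):545–555.

Nejad MM, Mashayekhy L, Grosu D, Chinnam RB (2017) Optimal routing for plug-in hybrid electric vehicles. *Transportation Sci.* 51(4):1304–1325.

O'Cinneide CA (1993) Entrywise perturbation theory and error analysis for Markov chains. *Numer. Math.* 65:109–120.

Schweitzer PJ, Seidmann A (1985) Generalized polynomial approximations in Markovian decision processes. *J. Math. Anal. Appl.* 110(2):568–582.

Strehler M, Merting S, Schwan C (2017) Energy-efficient shortest routes for electric and hybrid vehicles. *Transportation Res. Part B* 103:111–135.

Tate ED, Grizzle JW, Peng H (2008) Shortest path stochastic control for hybrid electric vehicles. *Internat. J. Robust Nonlinear Control* 18(14):1409–1429.
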